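# On Sampling Nodes with Fewer Queries Than a Random Walk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler explores a network by downloading neighbor lists, and usually obtains uniform nodes by running a random walk. We determine, up to polylogarithmic factors, how many downloads are needed when a list also shows the degrees of the neighbors. The answer can be polynomially smaller than the random walk bound.

For a graph with $n$ nodes, minimum degree $\delta$ and relaxation time $t$, let $\theta=kt/(n\delta)$. We give an algorithm that draws $k$ nearly independent uniform nodes with
$$\tilde O\Big(\sum_v \min\big\{1,\ \theta d(v),\ (\theta^2 d(v))^{1/3}\big\}\Big)$$
queries. We prove a matching lower bound on a constant-factor enlargement of any given graph, always for $k=1$ and for every $k\le n$ when $\delta=1$. Over graphs with $m$ edges, the worst-case complexity is therefore $\tilde\Theta(\min\{n,\ kt\,d_{\rm avg},\ (k^2t^2m)^{1/3}\})$. When degrees are not shown, the last term of each minimum disappears.

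**Keywords.** node sampling, query complexity, mixing time, degree-revealing oracle, site percolation.

## 1. INTRODUCTION

Many statistics of a large network are estimated from uniformly random nodes. An outside observer can rarely request such nodes. The observer starts from a seed, downloads the neighbor lists of nodes whose names are known, and pays for each download. The basic question is how the number of downloads depends on the structure of the network.

**Walks and lists.** Chierichetti, Dasgupta, Kumar, Lattanzi and Sarlós [5] showed that a random walk produces a uniform node with about $t_{\rm mix}d_{\rm avg}/d_{\min}$ queries. They conjectured that $\Omega(t_{\rm mix}d_{\rm avg})$ queries are necessary in the worst case. Chierichetti and Haddadan [6] proved this for $d_{\rm avg}=\omega(\log n)$ and $t_{\rm mix}=o(n/d_{\rm avg}^2)$.

A walk, however, uses one entry of each list and discards the rest. Lists may also carry more than names. In the experiments of [5], the best uniform sampler was the one allowed to see the degrees of the neighbors. Ben-Eliezer, Eden, Oren and Fotakis [2] later obtained large empirical savings for many samples, with and without this information. To our knowledge, it was not known whether neighbor degrees improve the worst-case complexity.

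**Our contributions.** We settle this question for both oracles. Let $t$ be the relaxation time, which equals the mixing time up to a logarithmic factor, and let $\theta=kt/(n\,d_{\min})$. Up to polylogarithmic factors, $k$ samples have the following cost.

| A list shows | In terms of the degrees | Worst case given $n,m,t$ |
|---|---|---|
| names | $\sum_v\min\{1,\ \theta d(v)\}$ | $\min\{n,\ kt\,d_{\rm avg}\}$ |
| names and degrees | $\sum_v\min\{1,\ \theta d(v),\ (\theta^2d(v))^{1/3}\}$ | $\min\{n,\ kt\,d_{\rm avg},\ (k^2t^2m)^{1/3}\}$ |

The upper bound in the first row is essentially that of [5]. The second row requires a new algorithm (Theorem 6), which has the following consequences.

- On every rapidly mixing graph, one sample costs $\tilde O(m^{1/3})\le\tilde O(n^{2/3})$ queries. With names alone it can cost $\tilde\Omega(n)$.
- Once $kt\,d_{\rm avg}^2>n$, the cost grows only as $k^{2/3}$. For $k=1$, this threshold is where the range treated in [6] ends.
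- On $d$-regular graphs, names alone suffice to sample with $\tilde O((t^2n/d)^{1/3})$ queries. This is below the mixing time when $t\gg n/d$.

The lower bounds apply graph by graph (Theorem 11). Any graph can be enlarged, with its size, degrees and relaxation time growing by constant factors, so that no algorithm beats the stated sum by more than $O(\log^2n)$. This holds even if the algorithm knows the original graph. When $d_{\min}>1$, the theorem restricts how large $k$ may be. Both bounds extend to approximate degrees, and then interpolate between the two rows.

The idea of the algorithm is as follows. Mark each node with probability $p$, and download marked nodes as they are encountered. If the surroundings of an unqueried node of degree $d$ have been explored, that node appears in about $pd$ downloaded lists. Comparing this count with its displayed degree accounts for all but about $\sqrt{d/p}$ of its edges. We construct a Markov chain that needs to query the node only at rate $\sqrt{d/p}$, in place of $d$. The chain spends time about $\theta$ at each node, so the cost per node is $p+\theta\sqrt{d/p}$. The best $p$ gives $(\theta^2d)^{1/3}$.

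## 2. PRELIMINARIES

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes and $m$ edges. Write $\Gamma(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $d_{\rm avg}=2m/n$. The notation $\lesssim$ hides absolute constants.

**Random walk basics.** For $f:V\to\mathbb R$, let $\mathcal E(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2$. The relaxation time is $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the simple random walk. It is at most $t$ if and only if every $f$, with degree-weighted mean $a$, satisfies
$$\sum_v d(v)(f(v)-a)^2\le t\,\mathcal E(f).\tag{1}$$
The mixing time of the lazy walk is within a factor $O(\log n)$ of the relaxation time [11].

**Concentration.** If $S$ is binomial with parameters $j$ and $p$, Bernstein's inequality gives, for all $L>0$,
$$\Pr\big[|S-pj|>\sqrt{Lpj}+L/2\big]\le2e^{-L/2}.\tag{2}$$
We also use Freedman's inequality [8]. A martingale with increments bounded by 2 and total conditional variance at most $\nu$ stays within $O(\sqrt{\nu\ell}+\ell)$ of its initial value, except with probability $2e^{-\ell}$.

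**Access model and parameters.** An algorithm is given a seed, the number $n$, an integer lower bound $\delta\ge1$ on the degrees, and an upper bound $t\ge1$ on the relaxation time. It may query or output only nodes whose names it has seen. Its cost is the number of distinct nodes queried.

The *plain oracle* answers a query $v$ with $\Gamma(v)$. For $\eta\in[0,1]$, the *$\eta$-degree oracle* also displays, for each $u\in\Gamma(v)\cup\{v\}$, a fixed number $\hat d(u)$ with
$$d(u)\le\hat d(u)\le(1+\eta)d(u).$$
Exact degrees correspond to $\eta=0$. A *$(k,\epsilon)$-sampler* outputs $k$ nodes whose joint law is within total variation distance $\epsilon$ of $k$ independent uniform nodes.

**The price of a node.** Define
$$\theta=\frac{kt}{n\delta},\qquad \psi(x)=\min\big\{1,\ \theta x,\ \eta\theta x+(\theta^2x)^{1/3}\big\},\qquad \Psi=\sum_v\psi(d(v)).$$
For the plain oracle we set $\eta=1$, so that $\psi(x)=\min\{1,\theta x\}$.

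The function $\psi$ is concave and nondecreasing, and $\psi(x)/x$ is nonincreasing. Multiplying $x$ or $\theta$ by $C\ge1$ multiplies $\psi$ by at most $C$. Also $\Psi\ge n\psi(\delta)\ge1$.

## 3. UNIFORM SAMPLING

Throughout this section, let
$$L=12\ln(2nk/\epsilon),\qquad \tau=L^2t/\delta,\qquad y(v)=\psi(d(v))/\theta.$$
Note that $k\tau=L^2\theta n$. Our samplers run a continuous-time chain $(X_s)$ from the seed and output $X_\tau,X_{2\tau},\dots,X_{k\tau}$.

### 3.1 Walking from an arbitrary seed

Call a chain on $V$ *admissible* if its jump rates $c(u,v)$ are symmetric and, for all $f$,
$$\mathcal E^*(f):=\sum_{\{u,v\}}c(u,v)(f(u)-f(v))^2\ \ge\ \frac{\mathcal E(f)}{8L}.$$
The next lemma controls such a chain, including the period before it has mixed.

**LEMMA 1.** *An admissible chain started at any node has the following properties.*

*(i) The output is within distance $\epsilon/2$ of $k$ independent uniform nodes.*

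*(ii) $\mathbb E\int_0^{k\tau}y(X_s)\,ds\le5L^2\Psi$.*

*(iii) Let $\omega:E\to[0,1]$ and $\omega(v)=\sum_{e\ni v}\omega(e)$. Suppose the edges can be oriented so that the weight leaving each $v$ is at most $\Lambda y(v)$. Then $\mathbb E\int_0^{k\tau}\omega(X_s)\,ds\le15\Lambda L^2\Psi+L^2$.*

PROOF. The uniform distribution is stationary, and by (1) the spectral gap is at least $\delta/(8Lt)$. From any node, the distance to uniform after time $\tau$ is at most $\sqrt n\,e^{-L/8}\le\epsilon/(2k)$. The Markov property gives (i).

Let $P_s$ be the law of $X_s$, and let $f_s=\sqrt{P_s}$. The derivative of the Shannon entropy of $P_s$ is
$$\sum_{\{u,v\}}c(u,v)\,(P_s(u)-P_s(v))(\ln P_s(u)-\ln P_s(v))\ \ge\ 4\mathcal E^*(f_s).$$
The entropy is at most $\ln n$, so
$$\int_0^\infty\mathcal E(f_s)\,ds\le2L\ln n\le L^2/6.\tag{3}$$

Let $\bar y=\Psi/(\theta n)$ be the average of $y$. Then $y(v)/d(v)\le\psi(\delta)/(\theta\delta)\le\bar y/\delta$. Take $f$ with $\sum_vf(v)^2=1$ and degree-weighted mean $a$. By (1),
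$$na^2\le2+2\sum_v(f(v)-a)^2\le2+2t\mathcal E(f)/\delta.$$
Therefore
$$\sum_vy(v)f(v)^2\le2\sum_vy(v)(f(v)-a)^2+2n\bar ya^2\le4\bar y+\frac{6\bar yt}{\delta}\mathcal E(f).$$
Put $f=f_s$ and integrate. By (3), the result is at most $4\bar yk\tau+\bar y\tau\le5L^2\Psi$. This is (ii).

For an edge oriented from $u$ to $v$, use $f(u)^2+f(v)^2\le3f(u)^2+2(f(u)-f(v))^2$. Summing with weights $\omega$ gives
$$\sum_v\omega(v)f(v)^2\le3\Lambda\sum_vy(v)f(v)^2+2\mathcal E(f).$$
Now (ii) and (3) imply (iii). □

The chain that crosses every edge at rate 1 is admissible. It is the continuous-time form of the maximum-degree walk [1, 5], and we recover its bound in our notation.

**THEOREM 2.** *With the plain oracle, there is a $(k,\epsilon)$-sampler that makes $O(L^2\sum_v\min\{1,\theta d(v)\})$ queries in expectation.*

PROOF. Run this chain and query each node visited. At most $\Psi$ nodes have $\theta d(v)\ge1$. Every other node is left at rate $d(v)=y(v)$, so Lemma 1(ii) bounds the expected number of departures from such nodes. □

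### 3.2 Clusters and halos

Let $F$ be any graph with at most $n$ nodes. In this subsection, neighborhoods and degrees refer to $F$. Mark each node independently with probability $p$, and put $\beta=L/p$.

A *cluster* is a component of the subgraph induced by the marked nodes. The *halo* $\Gamma(K)$ of a cluster $K$ is the set of nodes with a neighbor in $K$. Define
$$a(v,K)=|\Gamma(v)\cap\Gamma(K)|,\qquad w(v,K)=\frac{|\Gamma(v)\cap K|}{p},$$
$$a^-(v,K)=\max\big\{0,\ w(v,K)-\sqrt{\beta w(v,K)}-\beta\big\}.$$
All three are zero for $K=\emptyset$. The lists of the nodes of $K$ determine $\Gamma(K)$, $w(\cdot,K)$ and $a^-(\cdot,K)$. In particular, these are available without querying $v$.

Order the clusters by their smallest names. The *home* of $v$ is the first cluster whose halo contains $v$, if there is one. An edge is *internal* if its ends have the same home. Every other edge, including one with a homeless end, is *crossing*.

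**LEMMA 3.** *Except with probability $7n^3e^{-L/2}$, the following hold.*

*(i) For every node $v$ and cluster $K$, omitting the arguments $(v,K)$,*
$$a-2\sqrt{\beta a}-3\beta\ \le\ a^-\ \le\ a\ \le\ 2w+3\beta.$$

*(ii) For every $v$, and every $K$ that is a cluster or is empty,*
$$\sum_{K'\ne K}w(v,K')\le2\big(d(v)-a(v,K)\big)+2\beta.$$

*(iii) The crossing edges have an orientation with all out-degrees at most $\beta$.*

PROOF. (i) Fix nodes $u,v$ and condition on $u$ being marked. Explore the cluster $K$ of $u$, exposing the marks of $\Gamma(K)\setminus\{u\}$ one at a time. The marks exposed at neighbors of $v$ form an initial segment of an independent Bernoulli$(p)$ sequence. Its length is $a$ or $a-1$, and its sum is $pw$ or $pw-1$. Apply (2) for every $u$, $v$ and segment length. Outside the resulting exceptional events,
$$|w-a|\le\sqrt{\beta a}+\beta/2+2/p\le\sqrt{\beta a}+\beta.$$

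Since $\sqrt{\beta a}\le(a+\beta)/2$, we get $a\le2w+3\beta$. The inequality $a^-\le a$ is immediate if $w\le a$, and otherwise follows from $\sqrt{\beta a}\le\sqrt{\beta w}$. Finally, $w\le(\sqrt a+\sqrt\beta)^2$ gives $\sqrt{\beta w}\le\sqrt{\beta a}+\beta$, and hence the lower bound on $a^-$.

(ii) After this exploration, the marked neighbors of $v$ outside $K$ lie in $\Gamma(v)\setminus(K\cup\Gamma(K))$. This set has size $j\le d(v)-a$, and its marks are unexposed. By (2), its contribution is at most $j+\sqrt{\beta j}+\beta/2\le2j+2\beta$. For $K=\emptyset$, apply (2) to all of $\Gamma(v)$.

(iii) Expose the marks in order of name, pausing to explore the whole cluster whenever a new marked node is found. Clusters are then explored in their prescribed order. Orient a crossing edge away from a homeless end if it has one, and otherwise from the later home to the earlier.

If $v$ has a home, all its out-neighbors are exposed before the exploration of that home begins. No marked neighbor of $v$ has been exposed by then. If $v$ is homeless, it has no marked neighbor at all. In both cases the out-degree is at most the length of the initial run of unmarked neighbors of $v$. This exceeds $\beta$ with probability at most $(1-p)^\beta\le e^{-L}$.

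A union bound completes the proof. □

### 3.3 The halo walk

If $\theta>1/4$, then $\Psi\ge n/4$ and we may download the whole graph. Assume otherwise, and choose $\Delta=2^I$ with $I\ge1$ and $1/4<\theta\Delta^2\le1$. Then $\Delta\le n$.

The *level* $\lambda(v)$ is the least $i\in\{0,\dots,I-1\}$ with $\hat d(v)\le8^i\Delta$, or $I$ if there is none. The *layer* of an edge is the smaller level of its ends. Let $d_i(v)$ count the edges of layer $i$ at $v$.

For $1\le i\le I$, let $F_i$ consist of the nodes of level at least $i$ and the edges of layer $i$. Apply Section 3.2 to each $F_i$ independently, with
$$p_i=2^i/\Delta,\qquad \beta_i=L/p_i.$$
Call the marks *good* if Lemma 3 holds in every layer. They fail to be good with probability at most $7In^3e^{-L/2}\le\epsilon/(2n)$.

We record how levels relate to prices. A node of level 0 has $\theta d(v)^2\le1$, so $y(v)=d(v)$. A node of level $i\ge1$ has $d(v)>8^i\Delta/16$. Each of $1$, $\theta d(v)$ and $(\theta^2d(v))^{1/3}$ is then at least $p_i/16$, so
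$$\psi(d(v))\ge p_i/16,\qquad y(v)\ge2^i\Delta/16.\tag{4}$$
Summing geometric series, the expected total number of marks is at most $32\Psi$, and
$$\sum_{i=1}^{\lambda(v)}\beta_i\le8L\,y(v),\qquad \sum_{i=1}^{\lambda(v)}2^i\Delta\le32\,y(v).\tag{5}$$

An edge of layer $i\ge1$ is *covered* if some halo of that layer contains both its ends. All other edges are *uncovered*. The *halo walk* has two kinds of exponential clocks at each node $v$.

- Each uncovered edge at $v$ has a clock of rate 1. When it rings, the walk crosses the edge.
- Each cluster $K$, in each layer, has a clock of rate $w(v,K)$. When it rings, the walk moves to a node $u$ chosen with probability $w(u,K)/W(K)$, where $W(K)=\sum_uw(u,K)$.

**LEMMA 4.** *If the marks are good, the halo walk is admissible.*

PROOF. Cluster $K$ contributes the symmetric rate $w(u,K)w(v,K)/W(K)$. Writing $f_K$ for the $w(\cdot,K)$-weighted mean of $f$, we have
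$$\mathcal E^*(f)=\sum_{\{u,v\}\text{ uncovered}}(f(u)-f(v))^2+\sum_K\sum_{v\in\Gamma(K)}w(v,K)(f(v)-f_K)^2.$$
Assign each covered edge $\{u,v\}$ to one cluster $K$ that covers it, and use
$$(f(u)-f(v))^2\le2(f(u)-f_K)^2+2(f(v)-f_K)^2.$$
At most $a(v,K)$ edges at $v$ are assigned to $K$. For $v$ in a halo of layer $i$ we have $w(v,K)\ge1/p_i$, so Lemma 3(i) gives $a(v,K)\le(2+3L)w(v,K)$. Hence $\mathcal E\le8L\mathcal E^*$. □

### 3.4 Simulating the walk with few queries

The marks of a node are drawn when its name is first seen. To *open* $v$, query it, and then explore in each layer every cluster whose halo contains $v$. The exploration queries only marked nodes. An explored cluster is called *known*. Opening $v$ reveals all the clocks at $v$.

At an unopened node we can run the clocks of known clusters. We replace the remaining clocks by a single *alarm*, whose rate is an upper bound on their total rate.

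**Algorithm 1** (halo sampling). Open the seed. Until time $k\tau$, proceed as follows at the current node $v$.

1. If $v$ is open, run all its clocks.
2. Otherwise, for each $1\le i\le\lambda(v)$, consider the known clusters of layer $i$ whose halos contain $v$. Let $K_i$ be one that maximizes $a^-(v,K_i)$, or $\emptyset$ if there is none. Run the clocks of the $K_i$, together with an alarm of rate
$$r(v)=3\Big(\hat d(v)-\sum_{i=1}^{\lambda(v)}a^-(v,K_i)\Big)+2\sum_{i=1}^{\lambda(v)}\beta_i.$$
3. If the alarm rings first, open $v$. Select one of its remaining clocks, each with probability equal to its rate divided by $r(v)$, and make that clock's move. With the leftover probability, stay at $v$.

Output $X_\tau,\dots,X_{k\tau}$. If a rate or probability is ever invalid, stop and output copies of the seed.

To analyze the alarm, define edge weights $\omega$ as follows. Edges of layer 0 have weight 1, and edges of layer $I$ have weight 0. In a layer $1\le i<I$, crossing edges have weight 1 and internal edges have weight $4^{-i}$.

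**LEMMA 5.** *Suppose the marks are good.*

*(i) Algorithm 1 simulates the halo walk exactly.*

*(ii) If $\psi(d(v))<1/16$ and every home of $v$ is known, then $r(v)\lesssim L\,(y(v)+\omega(v))$.*

*(iii) The weights $\omega$ satisfy the hypothesis of Lemma 1(iii) with $\Lambda=8L+16$.*

PROOF. (i) In layer $i\ge1$, at most $d_i(v)-a(v,K_i)$ edges at $v$ are uncovered. By Lemma 3(ii), the clusters other than $K_i$ have total rate at most $2(d_i(v)-a(v,K_i))+2\beta_i$. Add these bounds over the layers, and add $d_0(v)$. Since $a^-\le a$ and $d\le\hat d$, the remaining clocks have total rate at most $r(v)$. Thus step 3 is valid. Conditionally on the past, every clock fires at its correct rate.

(ii) By (4), $\lambda(v)<I$. Let $x_i(v)$ count the crossing edges of layer $i$ at $v$. If $K$ is the home of $v$ in that layer, then $a(v,K)\ge d_i(v)-x_i(v)$. The choice of $K_i$ and Lemma 3(i) give
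$$d_i(v)-a^-(v,K_i)\le x_i(v)+2\sqrt{\beta_id_i(v)}+3\beta_i.$$
This also holds when $v$ is homeless in layer $i$, since then $x_i(v)=d_i(v)$. Consequently
$$r(v)\le3\eta d(v)+3d_0(v)+\sum_{i=1}^{\lambda(v)}\Big(3x_i(v)+6\sqrt{\beta_id_i(v)}+11\beta_i\Big).$$
Since $\psi(d(v))<1$, we have $\eta d(v)\le y(v)$. Also
$$2\sqrt{\beta_id_i(v)}\le\sqrt L\,\big(2^i\Delta+4^{-i}d_i(v)\big).$$
Both $d_0(v)+\sum_ix_i(v)$ and $\sum_i4^{-i}d_i(v)$ are at most $\omega(v)$. The remaining terms are bounded by (5).

(iii) Orient crossing edges as in Lemma 3(iii). Orient every other edge away from an end whose level equals its layer. At a node of level 0, the outgoing weight is at most $d(v)=y(v)$. At a node of level $i\ge1$, crossing edges contribute at most $8Ly(v)$ by (5). Internal edges contribute nothing if $i=I$. Otherwise they contribute at most $4^{-i}8^i\Delta\le16y(v)$ by (4). □

**THEOREM 6.** *With the $\eta$-degree oracle, on every graph and from every seed, Algorithm 1 is a $(k,\epsilon)$-sampler that makes $O(\Psi\log^4(2nk/\epsilon))$ queries in expectation.*

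PROOF. Marks that are not good contribute at most $\epsilon/2$ to the error and at most 1 to the expected cost. For good marks, correctness follows from Lemmas 1(i), 4 and 5(i).

Every queried node is marked or opened. The expected number of marks is at most $32\Psi$. Apart from the seed, an opened node $v$ is of one of three kinds.

- It has $\psi(d(v))\ge1/16$. There are at most $16\Psi$ such nodes.
- Some home of $v$ is unknown when its alarm rings. Opening $v$ makes that cluster known, so there are no more such openings than marks.
- Neither holds. The alarm then has the rate bounded in Lemma 5(ii).

By Lemmas 1 and 5(iii), the expected number of openings of the third kind is at most
$$O(L)\cdot\mathbb E\int_0^{k\tau}\big(y(X_s)+\omega(X_s)\big)\,ds=O(L^4\Psi).\qquad\square$$

Concavity gives $\Psi\le n\psi(d_{\rm avg})$. Also, on a graph promised to be regular, one plain query reveals every degree. We obtain the following.

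**COROLLARY 7.** *With exact degrees, $k$ samples cost $\tilde O(\min\{n,\ kt\,d_{\rm avg}/\delta,\ (k^2t^2m/\delta^2)^{1/3}\})$ queries. On $d$-regular graphs, they cost $\tilde O(\min\{n,\ kt,\ (k^2t^2n/d)^{1/3}\})$ queries to the plain oracle.*

## 4. LOWER BOUNDS

We show that $\Psi$ is the right quantity in the vicinity of any given graph. We attach a hidden pocket of about $n/k$ nodes, which a sampler must find. Its entrances give up some ordinary edges, so that their displayed degrees look normal. The main step is to show that the missing edges go unnoticed.

Throughout this section, $n$ is sufficiently large and $\ell=\lceil3\log_2n\rceil$.

### 4.1 Hiding a degree deficit

Consider a random bipartite multigraph with $N\le n$ vertices on each side. A uniformly random set $S$ of $\sigma$ right vertices is *special*. A right vertex $v$ has $B_v=B-g$ stubs if it is special and $B_v=B$ stubs otherwise, where $1\le g\le B/2$. The left vertices share $M=NB-\sigma g$ stubs as evenly as possible, in a fixed way. The two sets of stubs are matched uniformly at random.

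An algorithm may query any vertex and learn its neighbors, with multiplicities.

**LEMMA 8.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Suppose $q\le N/16$, and either $g=1$ or*
$$g\le c_0\min\Big\{\frac B\ell,\ \sqrt{\frac{BN}{q\ell}}\Big\}.\tag{6}$$
*Then an algorithm making at most $q$ queries queries a special vertex with probability at most $4\sigma q/N+1/n$.*

PROOF. We reveal slightly more. A left query reveals, one at a time, the right vertex to which each of its unrevealed stubs is matched. A right query reveals which left stubs are matched to that vertex. Stop when a special vertex is queried.

Let $U$ be the set of unqueried right vertices, and let $c_v$ count the revealed stubs matched to $v$. Given $S\subseteq U$, the answers so far have probability $\prod_v(B_v)_{c_v}/(M)_{\sum_vc_v}$, where $(x)_c$ is the falling factorial. Hence the posterior probability of $S$ is proportional to
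$$\prod_{v\in S}\rho(c_v),\qquad \rho(c)=\frac{(B-g)_c}{(B)_c}.$$

Call the current state *balanced* if at least $N/2$ vertices $u\in U$ have $\rho(c_u)\ge\frac12\max_{v\in U}\rho(c_v)$. For such a $u$ and any $v\in U$, exchanging $u$ and $v$ shows that the posterior satisfies $\Pr[v\in S]\le2\Pr[u\in S]$. Summing over $u$ gives $\Pr[v\in S]\le4\sigma/N$. It therefore suffices to show that all states are balanced, except with probability $1/n$.

If $g=1$, then $\rho(c)=1-c/B$. Since $\sum_{u\in U}c_u\le qB$, at most $2q$ vertices of $U$ have $\rho(c_u)<1/2$. As $N-3q\ge N/2$, every state is balanced.

Now assume (6), and fix $S$. The number $M'$ of unrevealed left stubs is always at least $NB/4$. Left queries reveal at most $qB$ stubs. Each goes to a given $v\in U$ with conditional probability $(B_v-c_v)/M'\le4/N$. Put $\nu=4qB/N\le B/4$.

While $u,v\in U$, the difference $c_u-c_v$ is the sum of a martingale with total conditional variance at most $2\nu$ and a drift. The accumulated drift has absolute value at most
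$$\frac{4q}{N}\big(g+\max|c_u-c_v|\big),$$
where the maximum is over time. Since $4q/N\le1/4$, Freedman's inequality and a union bound show that, except with probability $1/n$, at all times and for all $u,v\in U$,
$$|c_u-c_v|\le J:=C(\sqrt{\nu\ell}+\ell)+6qg/N,\qquad c_v\le\nu+C(\sqrt{\nu\ell}+\ell).$$

For $c_0$ small enough, (6) implies $c_v\le B/2$ and $gJ\le B/4$. For $c<B/2$ we have $\rho(c+1)/\rho(c)=1-g/(B-c)\ge1-2g/B$. Thus any two values $\rho(c_u),\rho(c_v)$ have ratio at least $1-2gJ/B\ge1/2$, and the state is balanced. □

### 4.2 Enlarging a given graph

Fix a connected graph $H$ with $n$ nodes, minimum degree $\delta$, maximum degree $d_{\max}$, and relaxation time at most $t$. The quantities $\theta,\psi,\Psi$ now refer to $H$. Assume that
$$k\le n/d_{\max},\qquad\text{or}\qquad k\le n/\delta\ \text{ and }\ \delta\le t.\tag{7}$$
This always holds for $k=1$. It holds for all $k\le n$ when $\delta=1$.

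We first find one degree scale that accounts for a large part of $\Psi$.

**LEMMA 9.** *There are integers $j,D$ with $\delta\le D\le j$ such that $H$ has at least $j$ nodes of degree at least $D$, and*
$$jD\ge n\delta,\qquad j\psi(D)\ge\Psi/(1+2\ln n).$$

PROOF. Sort the degrees as $D_1\ge\dots\ge D_n$. Let $s$ be the largest index with $D_s\ge s$. Then $s\ge\delta$, and $D_i\le s$ for $i>s$. Counting the edges at the first $s$ nodes gives $\sum_{i\le s}D_i\le s^2+\sum_{i>s}D_i$. Since $\psi(x)/x$ is nonincreasing,
$$\sum_{i\le s}\psi(D_i)\le\frac{\psi(s)}s\sum_{i\le s}D_i\le s\psi(s)+\sum_{i>s}\psi(D_i).$$

Let $j$ be the largest maximizer of $i\,\psi(\min\{D_i,s\})$ over $i\ge s$, and put $D=\min\{D_j,s\}$. Then $\Psi\le j\psi(D)(1+2\sum_{i>s}1/i)$, which gives the second inequality. If $jD<n\delta$, then $j<n$ and $j\psi(D)\le jD\,\psi(\delta)/\delta\le n\psi(\delta)$. This contradicts the choice of $j$. □

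In particular $j\ge\sqrt n$. For a small constant $c\le1/32$, set
$$N=\lfloor j/\ell\rfloor,\qquad B=\max\{2,\lfloor D/30\rfloor\},\qquad z=\lfloor n/k\rfloor+1,\qquad q=c\,j\psi(D)/\ell.$$
Then $q/N\le2c\,\psi(D)\le1/16$. Let $g_0$ be the larger of 1 and the integer part of the right side of (6). Put
$$h=\min\{z,\ g_0+\lfloor\eta B\rfloor\},\qquad g=\min\{g_0,h\},\qquad \sigma=\Big\lceil\frac{z\delta}{t\ell h}\Big\rceil.$$

We claim that $\theta h\gtrsim\psi(D)/\ell$, with a constant independent of $c$. First, (7) gives either $z\ge D$ or $\theta z\ge t/\delta\ge1$. In both cases $\theta z\ge\psi(D)$. For the other term in $h$, there are two cases.

- If $\psi(D)\le2\eta\theta D$, then $\theta(g_0+\lfloor\eta B\rfloor)\ge\theta\eta B\gtrsim\psi(D)$.
- Otherwise $\psi(D)\le2(\theta^2D)^{1/3}$. Since $N/q\ge1/\psi(D)$, we get
$$\theta g_0\gtrsim\frac{\theta}{\ell}\min\big\{D,\sqrt{D/\psi(D)}\big\}\gtrsim\frac{\psi(D)}{\ell}.$$

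This proves the claim. Since $z\delta/t\le2/\theta$, it follows that $\sigma\lesssim1/\psi(D)$. We can therefore fix $c$ so that
$$\sigma q/N\le1/100.\tag{8}$$
Theorem 11 below is vacuous when $q<1$, so assume $q\ge1$. Then $\sigma\le N$.

**The construction.** For integers $n'>r\ge1$, there is a graph on $n'$ nodes with degrees between $r$ and $O(r)$ such that $r\sum_v(f(v)-\bar f)^2\lesssim\mathcal E(f)$, where $\bar f$ is the mean of $f$. One can replace the vertices of a bounded-degree expander by cliques of $r+1$ to $2r+1$ nodes, and its edges by complete bipartite graphs. Call this an *$r$-expander*.

Draw the multigraph of Section 4.1. A given pair has multiplicity at least $\ell$ with probability at most
$$\binom B\ell(B/M)^\ell\le\Big(\frac{2eB}{N\ell}\Big)^\ell\le2^{-\ell}.$$
So, except with probability $1/n$, all multiplicities are below $\ell$. For each such outcome, build a simple graph $G\supseteq H$ as follows.

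1. Replace each vertex by $\ell$ nodes. For the right side, use a fixed set $R$ of $N\ell$ nodes of $H$ with degree at least $D$. For the left side, use a set $A$ of new nodes.
2. Replace an edge of multiplicity $i$ by the first $i$ cyclic-shift matchings between the two groups of $\ell$ nodes.
3. Put a fixed $\lceil D/2\rceil$-expander on $A$.
4. Add a *pocket* $P$ of $z>\delta$ new nodes carrying a $\delta$-expander.
5. Join each of the $\sigma\ell$ special nodes to $h$ distinct nodes of $P$, going around $P$ cyclically.

There are $b=\sigma\ell h\ge z\delta/t$ edges between $R$ and $P$. A pocket node $u$ meets $b_u\le\lceil b/z\rceil\le\delta+\ell$ of them.

For every $v\in R$, display $\hat d(v)=d_H(v)+B+\lfloor\eta B\rfloor$. This is legal because $0\le h-g\le\lfloor\eta B\rfloor$. Display true degrees elsewhere. Outside $P$, the displayed degrees do not depend on the random choices.

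**LEMMA 10.** *The graph $G$ has at most $3n+1$ nodes, minimum degree at least $\delta/2$, and relaxation time $O(t)$. Each node of $H$ has $d_G(v)\le5d_H(v)$, and $\sum_v\psi(d_G(v))=O(\Psi\log n)$.*

PROOF. Nodes of $R$ gain at most $2B\le4D$ edges. Degrees in $A$ are $O(D)$, and degrees in $P$ are $O(\delta\ell)$. Since $j\psi(D)\le\Psi$ and $n\psi(\delta)\le\Psi$, only the relaxation time needs further argument.

Fix $f$ and write $\mathcal E=\mathcal E_G(f)$. Let $a$ be the $d_H$-weighted mean of $f$ on $H$, and let $a'$ and $a''$ be its means on $A$ and $P$. By (1) for $H$,
$$\sum_{v\in H}d_G(v)(f(v)-a)^2\lesssim t\mathcal E.\tag{9}$$

The expander on $A$ gives $D\sum_A(f-a')^2\lesssim\mathcal E$. Every node of $R$ has at least $B/2$ neighbors in $A$, and every node of $A$ has at most $B$ neighbors in $R$. Summing over these edges gives $D\sum_R(f-a')^2\lesssim\mathcal E$. Together with (9), this yields
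$$jD\,(a-a')^2\lesssim t\mathcal E.\tag{10}$$

Since $h\le2B$, summing over the edges between $R$ and $P$ gives $\sum_{u\in P}b_u(f(u)-a')^2\lesssim\mathcal E$. The expander on $P$ gives $\delta\sum_P(f-a'')^2\lesssim\mathcal E$. Hence
$$b\,(a'-a'')^2\lesssim\mathcal E+\lceil b/z\rceil\,\mathcal E/\delta.$$
Multiplying by $z\delta/b\le t$, we get $z\delta(a'-a'')^2\lesssim t\mathcal E$. A pocket node has degree $O(\delta)+b_u$, so these bounds combine to give
$$\sum_{v\in A\cup P}d_G(v)(f(v)-a')^2\lesssim t\mathcal E.$$

The total degree of $A\cup P$ is $O(jD+z\delta+b)=O(jD)$, by Lemma 9. Thus (10) lets us replace $a'$ by $a$ in the last display. Adding (9) proves (1) for $G$ with $O(t)$ in place of $t$. □

By Lemma 10 and Theorems 2 and 6, $\tilde O(\Psi)$ queries suffice on each of these graphs.

### 4.3 A matching lower bound

**THEOREM 11.** *Let $H$, $t$ and $k$ satisfy (7), and let $\eta\in[0,1]$. Consider any algorithm with the $\eta$-degree oracle that is a $(k,1/10)$-sampler on all the graphs $G$ above. On one of them it makes at least $c'\Psi/\log^2n-1$ queries in expectation, where $c'>0$ is an absolute constant. This holds even if the algorithm knows $H$. With $\eta=1$, it also holds for the plain oracle.*

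PROOF. The pocket contains at least a $1/(3k)$ fraction of the nodes. So $k$ uniform nodes include a pocket node with probability at least $1-e^{-1/3}>0.28$. The sampler must therefore output one with probability at least $0.18$. To learn the name of a pocket node, it must first query a special node.

Suppose its expected cost is at most $q/50$ on every $G$. By Markov's inequality, it queries a special node within $q$ queries with probability at least $0.16$.

Until that happens, each of its queries can be answered with at most one query to the multigraph. Indeed, all other edges it sees, and all degrees it is shown, are fixed in advance. This simulation finds a special vertex with probability at least $0.16(1-1/n)$. By Lemma 8 and (8), that probability is at most $0.04+1/n$, a contradiction.

Finally, $q\gtrsim\Psi/\log^2n$ by Lemma 9. □

**COROLLARY 12.** *Let $n\le m\le n^2$ and $k\le n$. Over graphs with $\Theta(n)$ nodes, $O(m)$ edges and relaxation time $O(t)$, the query complexity of $(k,1/10)$-sampling is*
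$$\tilde\Theta\big(\min\{n,\ ktm/n,\ (k^2t^2m)^{1/3}\}\big)$$
*with exact degrees, and $\tilde\Theta(\min\{n,\ ktm/n\})$ with the plain oracle.*

PROOF. For the upper bounds, use Theorem 2 and Corollary 7 with $\delta=1$. For the lower bounds, take $H$ to be a $\Theta(m/n)$-expander with one pendant leaf. It has $\delta=1$, relaxation time $O(1)$, and $\Psi\gtrsim n\psi(m/n)$. □

## 5. OTHER EXTENSIONS

In this section degrees are exact, and we prove upper bounds only.

### 5.1 Prescribed distributions

Let $\mu$ be a positive distribution on $V$ such that $\mu(v)$ is a known function of $d(v)$. An example is $\mu(v)\propto d(v)^\alpha$, studied in [5]. Put $\kappa=\max_v\mu(v)/d(v)$, and assume that $\kappa$ and $\mu_{\min}$ are given. Rejection sampling produces $k$ samples with $\tilde O(T)$ queries, where $T=2m\kappa kt$.

**THEOREM 13.** *Define $\Psi$ with $\theta=\kappa kt$, and let $L=12\ln(2k/(\epsilon\mu_{\min}))$. One can sample within distance $\epsilon$ of $\mu^{\otimes k}$ with expected cost*
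$$O\big(L^4(t+\Psi)\big)\le O\Big(L^4\big(t+(T^2n/d_{\rm avg})^{1/3}\big)\Big).$$

PROOF. Run Algorithm 1 with every rate at $v$, including the alarm, divided by $\mu(v)$. Use $\tau=L^2\kappa t$. Since $\theta\ge1/(2m)$, we still have $\Delta\le n$.

The chain is reversible for $\mu$, with Dirichlet form $\mathcal E^*$. By (1) and Lemma 4, $\mathrm{Var}_\mu f\le8L\kappa t\,\mathcal E^*(f)$. Correctness follows as in Lemma 1(i).

Take $f_s=\sqrt{P_s/\mu}$. Then (3) holds, with entropy relative to $\mu$ in place of Shannon entropy. The expected number of openings of the third kind is at most $O(L)\int_0^{k\tau}\sum_v(y(v)+\omega(v))f_s(v)^2\,ds$.

If $\sum_v\mu(v)f(v)^2=1$, the degree-weighted mean of $f$ satisfies $a^2\le2+2\kappa t\,\mathcal E(f)$. Since $y\le d$,
$$\sum_vy(v)f(v)^2\le2t\,\mathcal E(f)+\big(4+4\kappa t\,\mathcal E(f)\big)\Psi/\theta.$$
For $f=f_s$, the integral of this expression up to time $k\tau=L^2\theta$ is $O(L^2(t+\Psi))$. This replaces Lemma 1(ii). The rest of the proofs of Lemma 1(iii) and Theorem 6 is unchanged. The second bound follows from concavity. □

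### 5.2 Estimating averages

Suppose each node holds a value in $[0,1]$, revealed when the node is queried. With the plain oracle, estimating the average within $\gamma$ takes order $t_{\rm mix}d_{\rm avg}\gamma^{-2}$ queries in the range studied in [6]. Degrees improve the dependence on $\gamma$.

**COROLLARY 14.** *The average can be estimated within $\gamma$, with probability $2/3$, using $\tilde O((mt^2)^{1/3}\gamma^{-4/3})$ queries in expectation.*

PROOF. Apply Corollary 7 with $k=O(\gamma^{-2})$ and $\epsilon=1/10$, query the samples, and average their values. Chebyshev's inequality gives the accuracy. The extra cost is $\min\{k,n\}\le(k^2n)^{1/3}$. □

## 6. RELATED WORK

The model, the distinction between steps and queries, and the variational analysis of the maximum-degree walk are due to Chierichetti et al. [5]. That walk was proposed by Bar-Yossef et al. [1]. Hiding low-degree nodes behind a few entrances is the basis of the lower bounds in [5, 6]. Our construction adds the degree deficit, which conceals the entrances from the degree oracle. For the plain oracle, Corollary 12 extends the sampling bound of [6] to all parameter ranges and to many samples, at the cost of logarithmic factors.

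Ben-Eliezer et al. [2] formulated the problem of sampling many nodes. They proved an $\Omega(kt_{\rm mix})$ bound for samplers based on the simple walk. They also gave core–periphery algorithms for both oracles, with query bounds under structural assumptions that they verify empirically. Zhou et al. [14] modify the graph seen by a walk during the crawl in order to speed up mixing. Tětek and Thorup [13] use whole neighbor lists to sample edges and count triangles, including the discovery of high-degree nodes in sampled lists. Their model supplies uniform nodes as a primitive.

Lemma 3(iii) is a node-sampling relative of the edge-sampling lemmas of Karger, Klein and Tarjan [10] and Holm et al. [9]. Its exposure argument resembles the degree reduction for the random greedy independent set [3]. Connectivity under node sampling is studied in [4]. The alarm is an instance of Poisson thinning [12], and the entropy inequality behind (3) is standard [7].

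## 7. CONCLUSIONS

The cost of uniform sampling is described, up to polylogarithmic factors, by a sum of prices that depend on the individual degrees. With names alone, the maximum-degree walk attains this cost. With degrees, it can be beaten by a polynomial factor.

The gain comes from nodes of degree above $\theta^{-1/2}$, and it is at most a factor $d_{\max}^{1/3}$. We have not optimized the logarithmic factors or run experiments, so the practical value of the halo walk remains to be tested. It also remains open to determine the graph-by-graph complexity outside the range (7), and to prove matching lower bounds for nonuniform targets.
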